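# A Converse to Wilks' Theorem and the Limits of Quasi-Likelihood Ratio Inference on General Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liao and Wang (2023) give conditions under which the quasi-likelihood ratio (QLR) statistic for a possibly irregular functional is asymptotically chi-square, whatever the learning space. We study how far this conclusion extends to convex learning spaces. First, we prove a converse to Wilks' theorem for Gaussian criteria. If the statistic is asymptotically chi-square and the estimator is asymptotically median unbiased, then a nonrandom Riesz representer exists and the profile criterion is locally quadratic. No condition on dimension, smoothness or ill-posedness is needed. Second, we consider state-specific values in a time series Bellman equation. On every norm-constrained learning space with metric entropy of order $\epsilon^{-\alpha}$, $0<\alpha<2$, the signed root of the statistic stays away from the standard normal law at a positive fraction of states. When the truth is the center of the space, so that there is no bias, the chi-square limit itself fails. The result covers sigmoid networks and wavelet sieves with $\ell_1$-bounded coefficients, at every undersmoothed width. It can fail when the entropy is polylogarithmic.

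## 1 Introduction

A time series conditional moment restriction identifies an unknown function $h_0$ through
$$
\mathbb E[\rho(Y_{t+1},h_0)\mid X_t]=0. \tag{1.1}
$$
Chen, Liao and Wang (2023, henceforth CLW) estimate $h_0$ by minimum distance over a general learning space. Their Theorems 4.1 and 5.1 state that the plug-in estimator of a linear functional is asymptotically normal and that the QLR statistic is asymptotically $\chi^2_1$. The functional need not be root-$n$ estimable, and the limit does not depend on the learning space. A leading application is the value of a single state in reinforcement learning.

These theorems rest on high-level conditions. The functional must have a sieve Riesz representer, and perturbations along it must nearly stay in the learning space (CLW, Assumptions 4.4 and 5.1). For a network with free inner weights, the linear span of the sieve is infinite dimensional, and an irregular functional need not have a representer there. One might hope that these conditions are artifacts of the proof. We show that, for convex learning spaces, they are not.

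Our first result, Theorem 3.1, is that a Riesz representation and a local quadratic approximation are *necessary* for the two conclusions of CLW. Moreover, the estimator must not shrink at all in the direction of the representer.

Our second result, Theorem 4.1, shows that this is impossible at a positive fraction of states when the learning space is a norm ball with polynomial entropy. Only the order of the entropy enters. The activation function and the choice of norm play no role. Letting the radius grow slowly does not help, nor does switching to an equivalent norm at each sample size. A network with bounded output weights yields the same statistic as its convex hull once its width exceeds the effective dimension, so the result applies to such networks too.

Sufficient conditions for normal and chi-square limits in sieve and semiparametric models were given by Shen (1997), Murphy and van der Vaart (1997), Chen and Shen (1998), and Chen and Pouzo (2015). Sluijterman, Cator and Heskes (2023) use chi-square calibration for the output of a network at a point. Ballarin, Gonon and Grigoryeva (2026) treat irregular functionals of networks with frozen inner weights, which are linear sieves.

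The closest earlier negative results derive the limit for a particular space. Banerjee and Wellner (2001) obtain a nonstandard law for monotone functions, and Shang and Cheng (2013) obtain a scaled chi-square for smoothing splines. Our lower bound covers a whole class of spaces and does not require a limit law to exist. Under general convex constraints, Batlle et al. (2023) show that chi-square calibration can undercover in a fixed dimension. Han, Sen and Shen (2022) use Hermite expansions to study likelihood ratios with diverging degrees of freedom, and the gradient identity in our Lemma A.1 also appears in their work.

Section 2 sets up the model. Section 3 gives the converse and Section 4 the lower bound. Section 5 treats examples, and Section 6 concludes. Proofs are in the appendices.

## 2 The model

### 2.1 A Bellman equation with a Gaussian criterion

For a lower bound it suffices to study a favorable case of (1.1). Let $\{W_t\}$ be a stationary Markov chain in $\mathbb R^d$ with marginal law $\mu$, whose support may be unbounded. Fix $\gamma\in[0,1)$. The rewards are
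$$
y_{t+1}=h_0(W_t)-\gamma h_0(W_{t+1})+\xi_t ,
$$
where the $\xi_t$ are i.i.d. $N(0,1)$ and independent of the states. Then (1.1) holds with $X_t=W_t$ and
$$
\rho(Y_{t+1},h)=y_{t+1}-h(W_t)+\gamma h(W_{t+1}).
$$
This is the model of CLW, Section 6.1, with one action, and $h_0(w)$ is the value of state $w$. The case $\gamma=0$ is nonparametric regression.

The optimal weight equals one. Let $P_n$ be the orthogonal projection of $\mathbb R^n$ onto the span of the instruments, which are functions of the states. With $|\cdot|$ the Euclidean norm, the minimum distance criterion satisfies
$$
nQ_n(h)=\big|P_n(\rho(Y_{t+1},h))_{t\le n}\big|^2=|\xi-T(h-h_0)|^2-|(I-P_n)\xi|^2, \tag{2.1}
$$
where $\xi=(\xi_t)_{t\le n}$ and $Th=P_n\big(h(W_t)-\gamma h(W_{t+1})\big)_{t\le n}$. Given the path $\mathcal W_n=(W_1,\dots,W_{n+1})$, the map $T$ is nonrandom and $\xi$ is standard Gaussian.

### 2.2 The QLR statistic on a convex learning space

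Let $\mathcal H_n$ be a convex learning space containing $h_0$, and let $\phi$ be a linear functional. Define
$$
\mathcal K_n=\operatorname{cl}\big\{\big(T(h-h_0),\ \phi(h-h_0)\big):h\in\mathcal H_n\big\}.
$$
Let $K_n$ be the set of first components $x$ of points $(x,s)\in\mathcal K_n$, and let $\hat x(y)$ be the Euclidean projection of $y$ onto $K_n$. The excess loss and the profile criterion are
$$
e_y(x)=|y-x|^2-|y-\hat x(y)|^2,\qquad \pi_n(s)=\inf\{e_\xi(x):(x,s)\in\mathcal K_n\}.
$$
The error of the plug-in estimator is $\hat s=\max\{s:(\hat x(\xi),s)\in\mathcal K_n\}$. The QLR statistic at the true value and its signed root are
$$
S_n=\pi_n(0),\qquad R_n=\operatorname{sgn}(\hat s)\sqrt{S_n}.
$$

Taking the closure does not change $S_n$ when $\phi(h_0)$ is in the relative interior of $\phi(\mathcal H_n)$, as it is in Sections 4 and 5. By convexity, $s$ has the sign of $\hat s$ whenever $(x,s)\in\mathcal K_n$ and $e_\xi(x)<S_n$. Hence optimization errors or penalties of size $o_P(n^{-1})$ change $R_n$ by only $o_P(1)$.

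## 3 A converse to Wilks' theorem

This section uses only the Gaussian form of the criterion. In particular, $T$ can be any linear map.

**Assumption 3.1** (convex Gaussian criterion). *$\xi\sim N(0,I_k)$ for an arbitrary sequence $k=k(n)$. The set $\mathcal K_n\subset\mathbb R^k\times\mathbb R$ is nonrandom, compact and convex, and contains the origin.*

Let $A_n=\mathbb E\nabla\hat x(\xi)$ be the mean Jacobian of the fit. It is symmetric, with $0\preceq A_n\preceq I$.

**Theorem 3.1** (necessity of the quadratic approximation). *Under Assumption 3.1, the following are equivalent.*

*(a) $S_n\to^d\chi^2_1$ and $\mathbb P(\hat s>0)\to1/2$.*

*(b) $R_n\to^dN(0,1)$.*

*(c) There are nonrandom unit vectors $u_n$ and numbers $\sigma_n>0$ such that, with $Z_n=\langle u_n,\xi\rangle$,*
$$
\pi_n(\sigma_na)=(Z_n-a)^2+o_P(1)\quad\text{for every }a\in\mathbb R. \tag{3.1}
$$

*In that case $u_n$ and $\sigma_n$ can be chosen so that, in addition, for every $L<\infty$,*
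$$
\sup_{(x,s)\in\mathcal K_n:\ e_\xi(x)\le L}\Big|\frac s{\sigma_n}-Z_n-\langle u_n,x-\hat x(\xi)\rangle\Big|=o_P(1), \tag{3.2}
$$
$$
u_n'A_nu_n\to1. \tag{3.3}
$$

The conclusions of CLW's Theorems 4.1 and 5.1 imply (a). Equation (3.1) is the profile form of their local quadratic approximation. Equation (3.2) says that $\sigma_nu_n$ is a Riesz representer of $\phi$ on the set of near-minimizers. In particular,
$$
\hat s/\sigma_n=Z_n+o_P(1).
$$
Thus (a) forces asymptotic linearity, although it involves the estimator only through the sign of its error. Finally, (3.3) says that the fit follows a shift of the data along $u_n$ in full.

## 4 A lower bound for state-specific values

We return to the model of Section 2.1 and take $\phi(h)=h(w)$, writing $S_n(w)$ and $R_n(w)$. Let $\mathcal N(\epsilon,\mathcal F,\cdot)$ denote covering numbers. Each function class is assumed to have a countable subset that is dense under pointwise sequential convergence.

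**Assumption 4.1** (dependence). *The chain is $\beta$-mixing, with $\beta(j)\le\beta_0e^{-cj}$ for some $\beta_0,c>0$.*

**Assumption 4.2** (learning space). *(i) $\mathcal F$ is a uniformly bounded, symmetric, convex class. There are $\alpha\in(0,2)$ and $c,C>0$ such that*
$$
\sup_Q\log\mathcal N(\epsilon,\mathcal F,L^2(Q))\le C\epsilon^{-\alpha}\quad\text{for all }\epsilon>0,
$$
*where $Q$ ranges over probability measures, and*
$$
\log\mathcal N(\epsilon,\mathcal F,L^2(\mu))\ge c\epsilon^{-\alpha}\quad\text{for all small }\epsilon>0.
$$

*(ii) $\mathcal H_n$ is convex, and $c_1B_n\mathcal F\subset\mathcal H_n-h_0\subset c_2B_n\mathcal F$ for constants $c_1,c_2>0$ and radii $1\le B_n=n^{o(1)}$.*

The main case of (ii) is $\mathcal H_n=B_n\mathcal F$ with $h_0\in\frac12\mathcal H_n$. A bounded radius corresponds to CLW's Assumption 3.5, which confines all the sieves to one sublevel set of the penalty. The effective dimension and the rate of convergence are
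$$
D_n=(nB_n^2)^{\alpha/(2+\alpha)},\qquad \epsilon_n=\sqrt{D_n/n},\qquad\text{so that }(B_n/\epsilon_n)^\alpha=D_n. \tag{4.1}
$$
Let $\mu_n$ be the empirical measure of $W_1,\dots,W_{n+1}$.

**Assumption 4.3** (well-posedness). *For some constant $C$, uniformly over $h\in B_n\mathcal F$,*
$$
\|h\|_{L^2(\mu_n)}\le Cn^{-1/2}|Th|+o_P(\epsilon_n).
$$

By the triangle inequality,
$$
|Th|\ge(1-\gamma)\sqrt{n+1}\,\|h\|_{L^2(\mu_n)}-\|h\|_\infty-\big|(I-P_n)(h(W_t))_{t\le n}\big|.
$$
So Assumption 4.3 holds if $P_n=I$, or if the instruments approximate $B_n\mathcal F$ with error $o_P(\epsilon_n)$ in the empirical norm.

The law of the path does not involve $h_0$. We measure the failure of the normal approximation given the path by
$$
d_n(w)=\sup_{a\in\mathbb R}\big|\mathbb P(R_n(w)\le a\mid\mathcal W_n)-\Phi(a)\big|.
$$

**Theorem 4.1** (failure of the chi-square limit). *Under Assumptions 4.1–4.3 there is $c>0$ with the following properties.*

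*(i) With probability tending to one, $\int d_n(w)\,\mu(dw)\ge c$.*

*(ii) If $\mathcal H_n-h_0$ is symmetric, then, unconditionally,*
$$
\limsup_{n\to\infty}\int\mathbb ES_n(w)\,\mu(dw)\le1-c.
$$
*Consequently, along any subsequence, the states at which $S_n(w)\to^d\chi^2_1$ have $\mu$-measure at most $1-c$.*

In (ii) the truth lies in the sieve, the errors are Gaussian, the weight is known, and $R_n(w)$ is exactly symmetric. The failure is therefore caused by the learning space alone. In this symmetric case the test errs on the conservative side, by Lemma A.1 and Gaussian isoperimetry.

The proof studies $\langle\xi-\hat x,\hat x\rangle$, the shadow price of the norm bound. If the normal approximation held at most states, Theorem 3.1 would make the fit depend, apart from rare spikes, only on directions that it does not shrink. Convexity and the upper entropy bound show that spikes fit little noise. The shadow price would then be $o(D_n)$, which the lower entropy bound rules out.

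"A positive fraction of states" cannot be improved to "almost every state", since $\mathcal F$ may be finite dimensional on a separate part of the state space. Nor can the lower entropy bound be replaced by infinite dimensionality. The next class has entropy of order $\log^2(1/\epsilon)$.

**Proposition 4.1.** *Let Assumption 4.1 hold with $\mu$ uniform on $[0,1]$, and let $\gamma=0$ and $h_0=0$. Let $\psi_1,\psi_2,\dots$ be the trigonometric basis, and take*
$$
\mathcal H_n=\Big\{\sum_j\theta_j\psi_j:\ |\theta_j|\le e^{-j}\Big\}.
$$
*Suppose the instruments include $\psi_j$ for all $j\le\log n$. Then, for every $w$, $\sqrt{2n/\log n}\;\hat h(w)\to^dN(0,1)$ and $S_n(w)\to^d\chi^2_1$.*

## 5 Examples

### 5.1 Sieves with finitely many terms

For a dictionary $\mathcal G$, consider the nonconvex sieve
$$
\mathcal H(J,B)=\Big\{\sum_{j=1}^Ja_jg_j:\ g_j\in\mathcal G,\ \sum_{j=1}^J|a_j|\le B\Big\},
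$$
and let $\mathcal F=\bigcup_J\mathcal H(J,1)$.

**Proposition 5.1.** *Let Assumptions 4.1–4.3 hold with $\mathcal H_n=B_n\mathcal F$ and $h_0\in\frac12\mathcal H_n$. Suppose $J_n/D_n\to\infty$. Then the restricted and unrestricted infima of $Q_n$ over $\mathcal H(J_n,B_n)$ equal those over $\mathcal H_n$, with probability tending to one uniformly in $w$. Hence Theorem 4.1(i) and the last claim of Theorem 4.1(ii) hold for $\mathcal H(J_n,B_n)$.*

For a linear sieve, undersmoothing is what delivers the chi-square limit. Here the limit fails at every undersmoothed width.

### 5.2 Sigmoid networks

Let $\mathcal G=\{\Lambda(a'w+b):a\in\mathbb R^d,\ b\in\mathbb R\}$ with $\Lambda$ logistic, as in Barron (1993). Suppose $\mu$ has a density bounded below on some ball. Then Assumption 4.2(i) holds with $\alpha=2d/(d+1)$.

For the upper bound, each unit is a mixture of indicators of half-spaces. These indicators have $L^2(Q)$ covering numbers $O(\epsilon^{-2d})$ uniformly in $Q$, by Haussler's packing lemma (Matoušek, 1999, Section 5.3). Covering numbers $O(\epsilon^{-V})$ give the convex hull entropy $O(\epsilon^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

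For the lower bound, each such indicator is a limit of units in $L^2$ of the ball. The $N$th entropy number of their symmetric convex hull has order $N^{-1/2-1/(2d)}$ (Siegel and Xu, 2024; the case $d=1$ is classical).

Thus, with $P_n=I$, Proposition 5.1 applies in every dimension whenever $J_n\gg(nB_n^2)^{d/(2d+1)}$.

### 5.3 Wavelet sieves and Hölder balls

Let $\mu$ be a law on $[0,1]^d$ with density bounded below. A Hölder ball of smoothness $m>d/2$ has entropy of order $\epsilon^{-d/m}$ in both $L^2$ and $L^\infty$. So does a ball of the Besov space $B^m_{1,1}$ with $m>d$ (Edmunds and Triebel, 1996, Section 3.3). Both satisfy Assumption 4.2(i).

The Besov ball can be defined by a weighted $\ell_1$ bound on wavelet coefficients, so Proposition 5.1 covers the corresponding $J_n$-term wavelet sieve. With $k_n$ spline instruments of high enough order, Assumption 4.3 holds if $k_n\gg D_n$ in the Hölder case, and if $k_n\gg D_n^{m/(m-d)}$ in the Besov case. For large $m$, both $J_n$ and $k_n$ can be arbitrarily small powers of $n$. The failure is therefore not an effect of many parameters or many instruments.

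## 6 Conclusion

On convex learning spaces, the Riesz representation and the local quadratic approximation behind sieve QLR inference are necessary as well as sufficient. For state-specific values, they fail at a positive fraction of states on every norm ball satisfying Assumption 4.2. No weakening of CLW's hypotheses can therefore yield a chi-square theorem that covers these spaces.

The constant in Theorem 4.1 is not explicit. The theorem also leaves open ill-posed models, and narrow networks whose binding restriction is their width.

## Appendix A: Proofs for Section 3

We use the Gaussian isoperimetric inequality: if $\mathbb P(\xi\in G)\ge\Phi(a)$, then $\mathbb P(\operatorname{dist}(\xi,G)<b)\ge\Phi(a+b)$ for $b>0$. This inequality, and those of Dudley and Sudakov used later, are in Ledoux and Talagrand (1991).

Drop the index $n$, and write $S(y)$, $R(y)$ and $\hat s(y)$ for the statistics at $\xi=y$. Let $x^R(y)$ be the projection of $y$ onto $\{x:(x,0)\in\mathcal K\}$, and set
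$$
r(y)=y-\hat x(y),\qquad \delta(y)=\hat x(y)-x^R(y).
$$
The Jacobian of a convex projection exists almost everywhere, is symmetric, and lies between $0$ and $I$. For $x\in K$,
$$
\langle r(y),x-\hat x(y)\rangle\le0,\qquad e_y(x)=|x-\hat x(y)|^2+2\langle r(y),\hat x(y)-x\rangle. \tag{A.1}
$$
Using the first inequality at $y'$ gives
$$
e_y(\hat x(y'))\le|\hat x(y)-\hat x(y')|^2+2\langle r(y)-r(y'),\hat x(y)-\hat x(y')\rangle\le|y-y'|^2. \tag{A.2}
$$

**Lemma A.1.** *$R$ is 1-Lipschitz, and $\delta=R\nabla R$ almost everywhere. Let $b=\mathbb E\nabla R$ and $\theta=1-\operatorname{Var}R$. Then $\theta\ge0$ and*
$$
\mathbb E(R-\mathbb ER-\langle b,\xi\rangle)^2\le\theta,\qquad\mathbb E|\nabla R-b|^2\le2\theta,\qquad1-2\theta\le|b|^2\le1.
$$

*Proof.* $S$ is a difference of squared distances to convex sets, so it is $C^1$ with $\nabla S=2\delta$. By (A.1), $|\delta|^2\le S$.

If $S(y)>0$, the interval $\{s:(\hat x(y),s)\in\mathcal K\}$ excludes zero. By compactness, the sign of $\hat s$ is then constant near $y$. So $R$ is continuous, and on $\{R\ne0\}$ its gradient is $\delta/R$, of norm at most one. This proves the first two claims.

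Let $R=\sum_{j\ge0}R_{(j)}$ be the Hermite expansion, so that $R_{(1)}=\langle b,\xi\rangle$. Then
$$
\sum_{j\ge1}j\,\mathbb ER_{(j)}^2=\mathbb E|\nabla R|^2\le1,\qquad \sum_{j\ge1}\mathbb ER_{(j)}^2=1-\theta.
$$
Subtracting gives $\sum_{j\ge2}(j-1)\mathbb ER_{(j)}^2\le\theta$, and the remaining claims follow. ∎

### Proof of Theorem 3.1

**Step 1: (c) implies (a), and (a) implies (b).** Assume (c). Taking $a=0$ gives $S\to^d\chi^2_1$. Fix $\varepsilon>0$. On $\{Z_n>\varepsilon\}$ we have $\pi(\sigma\varepsilon)<\pi(0)$ outside an event of vanishing probability, and then $\hat s>0$ by convexity of $\pi$. The negative side is the same, which proves (a).

Assume (a). Then $\mathbb P(R\le0)$ and $\mathbb P(R\ge0)$ tend to $1/2$. By Lemma A.1 and isoperimetry, $\mathbb P(R>a)$ and $\mathbb P(R<-a)$ are each at most $1-\Phi(a)+o(1)$ for $a>0$. Their sum tends to $2(1-\Phi(a))$, which gives (b).

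From now on assume (b).

**Step 2: the direction $u$.** Since $R$ is 1-Lipschitz with bounded median, its moments converge. So $\mathbb ER\to0$ and $\theta\to0$. Put $u=b/|b|$, $Z(y)=\langle u,y\rangle$ and $Z=Z(\xi)$. By Lemma A.1, both $R-Z$ and
$$
\delta-Zu=(R-Z)\nabla R+Z(\nabla R-u)
$$
tend to zero in $L^2$. Gaussian integration by parts yields
$$
u'Au-u'(\mathbb E\nabla x^R)u=\mathbb E[Z\langle u,\delta\rangle]\to1.
$$
Both terms on the left lie in $[0,1]$, so (3.3) follows. By the Gaussian Poincaré inequality,
$$
\operatorname{Var}\langle u,r\rangle\le\mathbb E|(I-\nabla\hat x)u|^2\le1-u'Au\to0.
$$

Define the nonrandom affine function $\ell(x)=\langle u,x\rangle+\mathbb E\langle u,r\rangle$. Then $\ell(\hat x(y))-Z(y)=\mathbb E\langle u,r\rangle-\langle u,r(y)\rangle$. Hence there is $\eta_n\to0$ such that
$$
G=\big\{y:\ |R(y)-Z(y)|+|\delta(y)-Z(y)u|+|\ell(\hat x(y))-Z(y)|\le\eta_n\big\}
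$$
has Gaussian measure tending to one. For $y,y'\in G$ we have $|\langle u,r(y)-r(y')\rangle|\le2\eta_n$. By Fubini's theorem, for every fixed interval $I$ of positive length,
$$
\mathbb P\big(\text{the line }\xi+\mathbb Ru\text{ contains some }y\in G\text{ with }Z(y)\in I\big)\to1. \tag{A.3}
$$

**Step 3: two supporting hyperplanes.** Fix $L\ge10$ and then a large $M$. Write $y_\perp=y-Z(y)u$. Fix $v\perp u$ such that the line $v+\mathbb Ru$ meets $G$ at values of $Z$ in each of the four intervals $\pm[1,2]$ and $\pm[M,2M]$.

Call $(x,s)\in\mathcal K$ *adjacent to $v$* if there is $y'\in G$ with
$$
|y'_\perp-v|\le L,\qquad|Z(y')|\le L,\qquad e_{y'}(x)\le L^2.
$$
Such a point satisfies $|x-\hat x(y')|\le L$ and $|\ell(x)|\le2L+\eta_n$. The $o(1)$ terms below depend only on $L$, $M$ and $\eta_n$.

Take $y=v+zu\in G$ with $M\le|z|\le2M$, and evaluate $r,\hat x,x^R,\delta$ at $y$. The set $\mathcal K$ has points with $s$ of both signs. So the convex profile at $y$ has a subgradient $-2\lambda$ at zero, and $(x^R,0)$ minimizes $|y-x|^2+2\lambda s$ over $\mathcal K$. The first-order condition and $\langle r,\delta\rangle\ge0$ give
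$$
\lambda s\ge\langle y-x^R,x-x^R\rangle\ge\langle r,x-\hat x\rangle+\langle\delta,x-\hat x+\delta\rangle\quad\text{for all }(x,s)\in\mathcal K. \tag{A.4}
$$
Taking $(x,s)=(\hat x,\hat s(y))$ shows that $\lambda/z>0$.

Now let $(x,s)$ be adjacent to $v$. Since $|x-\hat x|\le3L+2M$ and $y\in G$, the last term in (A.4) equals $z\ell(x)+o(1)$.

To bound the other term, put $x'=\hat x(y')$, $r'=r(y')$ and $q=r-r'$. Since $|\langle u,q\rangle|\le2\eta_n$,
$$
|q|^2+\langle q,\hat x-x'\rangle=\langle q,y-y'\rangle\le L|q|+o(1).
$$
Together with (A.1) at $y'$, this gives
$$
\begin{aligned}
\langle r,x-\hat x\rangle&=\langle r',x-x'\rangle-\langle r',\hat x-x'\rangle+\langle q,x-x'\rangle-\langle q,\hat x-x'\rangle\\
&\ge-L^2/2+|q|^2-2L|q|-o(1)\ \ge\ -3L^2/2-o(1).
\end{aligned}
$$
Thus $\lambda s\ge z\ell(x)-2L^2$ for large $n$. The error $2L^2$ does not grow with $M$.

Use one positive and one negative $z$, and call the two ratios $\lambda/z$ respectively $\kappa_+$ and $\kappa_-$. With $\varepsilon=2L^2/M$, every adjacent point satisfies
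$$
\kappa_+s\ge\ell(x)-\varepsilon,\qquad\kappa_-s\le\ell(x)+\varepsilon.
$$
The line also contains points $y'\in G$ with $Z(y')\in\pm[1,2]$. They give adjacent points $(\hat x(y'),\hat s(y'))$ at which $\ell=Z(y')+o(1)$. The positive one shows $\kappa_-/\kappa_+\le1+O(\varepsilon)$, and the negative one shows $\kappa_-/\kappa_+\ge1-O(\varepsilon)$. Therefore
$$
|\kappa_+s-\ell(x)|\le C_L/M\quad\text{for all }(x,s)\text{ adjacent to }v, \tag{A.5}
$$
where $C_L$ denotes a constant depending only on $L$.

**Step 4: the scale is nonrandom.** Let $\sigma$ be a median of $\hat s/Z$. For large $n$, each of the sets
$$
G_\pm=\big\{y\in G:\ 1/L\le|Z(y)|\le L,\ \pm(\hat s(y)/Z(y)-\sigma)\ge0\big\}
$$
has measure at least $1/4$. By isoperimetry, $\xi$ is within distance $L$ of a point of each, with probability at least $1-2\Phi(1-L)$.

Suppose this occurs. Suppose also that $\xi\in G$, that $|Z|\le L$, and that $v=\xi_\perp$ is as in Step 3. Applying (A.5) to the fits at the two nearby points gives $|\kappa_+\sigma-1|\le C_L/M$. In particular $\sigma>0$. Every $(x,s)\in\mathcal K$ with $e_\xi(x)\le L^2$ is adjacent to $v$, and so satisfies $|s/\sigma-\ell(x)|\le C_L/M$.

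Use (A.3), and let $n$, then $M$, then $L$ tend to infinity. For each fixed $L_0$ we obtain
$$
\sup\big\{|s/\sigma-\ell(x)|:\ (x,s)\in\mathcal K,\ e_\xi(x)\le L_0\big\}=o_P(1). \tag{A.6}
$$
Since $\ell(\hat x(\xi))=Z+o_P(1)$, this is (3.2).

**Step 5: the profile.** Fix $a$ and $\varepsilon>0$. By (A.3), with probability tending to one the line $\xi+\mathbb Ru$ contains $y_\pm\in G$ with $Z(y_\pm)\in a\pm[\varepsilon,2\varepsilon]$. By (A.2),
$$
e_\xi(\hat x(y_\pm))\le(|Z-a|+2\varepsilon)^2.
$$
By (A.6), $\hat s(y_\pm)/\sigma=Z(y_\pm)+o_P(1)$. A convex combination of these two points of $\mathcal K$ therefore has $s=\sigma a$. As $\varepsilon$ is arbitrary, $\pi(\sigma a)\le(Z-a)^2+o_P(1)$.

Conversely, let $x$ attain $\pi(\sigma a)$, which is now known to be $O_P(1)$. Then (A.1) and (3.2) give
$$
\pi(\sigma a)\ge\langle u,x-\hat x(\xi)\rangle^2=(Z-a)^2+o_P(1).\qquad∎
$$

## Appendix B: Proofs for Section 4

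### B.1 Spikes fit little noise

The next lemma improves Dudley's bound for functions whose $L^1$ norm is much smaller than their $L^2$ norm. Using hypercontractivity to suppress rarely nonzero functions goes back to Kahn, Kalai and Linial (1988). Perturbing the noise in a Gaussian optimization problem is a theme of Chatterjee (2014).

**Lemma B.1.** *Let $\mathcal F$ satisfy Assumption 4.2(i). Let $Q$ be the empirical measure of points $w_1,\dots,w_N$, and let $z$ be a centered Gaussian vector with covariance at most $I_N$. Let $g$ be a random element of $B\mathcal F$, possibly dependent on $z$, with*
$$
\mathbb E\|g\|_{L^2(Q)}^2\le\epsilon^2,\qquad\mathbb E\|g\|_{L^1(Q)}\le\eta\epsilon,\qquad0<\eta\le1.
$$
*Then, for constants $c,C>0$ depending only on $\mathcal F$,*
$$
\mathbb E\sum_{i=1}^Nz_ig(w_i)\le C\eta^c\sqrt N\,B^{\alpha/2}\epsilon^{1-\alpha/2}.
$$

*Proof.* For $I\subset\{1,\dots,N\}$, let $V_I$ be the closure of $\{(f(w_i))_{i\in I}:f\in B\mathcal F\}$. Its Euclidean entropy at radius $a$ is at most $C(B\sqrt{|I|}/a)^\alpha$. Put
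$$
U=\sup\{\langle z_I,x\rangle:x\in V_I,\ |x|\le a\}.
$$
Dudley's bound and the equivalence of Gaussian moments give $(\mathbb EU^2)^{1/2}\le C(B\sqrt{|I|})^{\alpha/2}a^{1-\alpha/2}$. By convexity, $\langle z_I,x\rangle\le U(1+|x|/a)$ on $V_I$. Hence any random $x\in V_I$ with $\mathbb E|x|^2\le a^2$ satisfies
$$
\mathbb E\langle z_I,x\rangle\le C(B\sqrt{|I|})^{\alpha/2}a^{1-\alpha/2}. \tag{B.1}
$$

Let $x(z)=\mathbb E[(g(w_i))_{i\le N}\mid z]$. With $z'$ an independent copy of $z$, let
$$
\tilde x=\mathbb E\big[x\big(z/\sqrt3+\sqrt{2/3}\,z'\big)\,\big|\,z\big].
$$
Both vectors lie in $V_{\{1,\dots,N\}}$ by convexity, and $\mathbb E\sum_iz_ig(w_i)=\sqrt3\,\mathbb E\langle z,\tilde x\rangle$. This smoothing is a contraction from $L^{4/3}$ to $L^2$ (Nelson, 1973). By Hölder's inequality,
$$
\mathbb E\tilde x_i^2\le(\mathbb E|x_i|^{4/3})^{3/2}\le\mathbb E|x_i|\,(\mathbb Ex_i^2)^{1/2}.
$$

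Let $I$ be the set of $i$ with $\mathbb E|x_i|\le\eta^{2/3}\epsilon$ and $\mathbb Ex_i^2\le\eta^{-1/3}\epsilon^2$. By Markov's inequality, $|I^c|\le2\eta^{1/3}N$. Also $\mathbb E|\tilde x_I|^2\le\eta^{1/2}N\epsilon^2$ and $\mathbb E|\tilde x_{I^c}|^2\le N\epsilon^2$. Applying (B.1) on $I$ and on $I^c$ gives the claim with $c=\min\{(2-\alpha)/8,\ \alpha/12\}$. ∎

**Lemma B.2.** *Under Assumption 4.2(i), $\log\mathcal N(\epsilon,\mathcal F,L^1(\mu))\ge c'\epsilon^{-\alpha}$ for some $c'>0$ and all small $\epsilon$.*

*Proof.* Take a finite $\epsilon$-separated subset of $\mathcal F$ in $L^2(\mu)$ with at least $e^{3H}$ elements, where $H=c\epsilon^{-\alpha}/3$. For a large constant $C_1$, at most $e^H$ balls of $L^2(\mu)$-radius $C_1\epsilon$ cover $\mathcal F$.

Suppose that at most $e^H$ balls of $L^1(\mu)$-radius $\eta\epsilon$ also cover it. Then at least $e^H$ of the separated functions share a ball of each kind. Subtracting one of them gives a separated subset of $2\mathcal F$ with $L^2$ norms at most $2C_1\epsilon$ and $L^1$ norms at most $2\eta\epsilon$.

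By the law of large numbers, some empirical measure $Q$ preserves these finitely many norms and distances within a factor of two. Let $z\sim N(0,I_N)$, and let $g$ maximize $\sum_iz_ig(w_i)$ over the subset. Sudakov's inequality and Lemma B.1 give
$$
c\sqrt N\epsilon^{1-\alpha/2}\le\mathbb E\sum_iz_ig(w_i)\le C\eta^c\sqrt N\epsilon^{1-\alpha/2}.
$$
This is false for a small fixed $\eta$, which proves the lemma. ∎

### B.2 Proof of Theorem 4.1

**Step 1: fix the path.** We first show that, for $a\in\{\epsilon_n,\infty\}$,
$$
\sup_{h\in2c_2B_n\mathcal F}\Big|\int(|h|\wedge a)\,d(\mu_n-\mu)\Big|=O_P(B_n\log n/\sqrt n)=o_P(\epsilon_n). \tag{B.2}
$$
Split the time indices into residue classes modulo $q=\lceil\log^2n\rceil$. The states in each class are within total variation distance $n\beta(q)$ of an i.i.d. sample (Eberlein, 1984, Lemma 2). The map $h\mapsto|h|\wedge a$ is a contraction, so the transformed class has a finite uniform entropy integral. For an i.i.d. sample the expected supremum is thus at most $CB_n\sqrt{q/n}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Averaging over the classes proves (B.2).

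Choose sets of paths, with probability tending to one, on which the remainders in (B.2) and Assumption 4.3 are bounded by a nonrandom $o(\epsilon_n)$. For (i), it suffices to rule out a subsequence of such paths along which
$$
\int d_n\,d\mu\to0. \tag{B.3}
$$
Fix such paths. Expectations in Steps 2–5 are over the Gaussian variables only. Note that $K_n$, $\hat x$, $r$ and $A=A_n$ do not depend on $w$.

**Step 2: bound the risk.** Choose $\Delta(\xi)\in\mathcal H_n-h_0$ measurably with $e_\xi(T\Delta)\le1/n$. By (A.1), $|T\Delta-\hat x|\le n^{-1/2}$. Let $v^2=\mathbb E\|\Delta\|^2_{L^2(\mu_n)}/\epsilon_n^2$.

Write $\langle\xi,Th\rangle=2\sum_{t\le n+1}z_th(W_t)$, where $z$ is Gaussian with covariance at most $I$. Since $0\in K_n$, (A.1) gives $|\hat x|^2\le\langle\xi,\hat x\rangle$. Integration by parts, Lemma B.1 with $\eta=1$, and (4.1) give
$$
\mathbb E|\hat x|^2\le\mathbb E\langle\xi,\hat x\rangle=\operatorname{tr}A\le CD_nv^{1-\alpha/2}+1.
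$$
By Assumption 4.3, $v^2\le C\,\mathbb E|\hat x|^2/D_n+o(1)$. Hence
$$
\mathbb E\|\Delta\|_{L^2(\mu_n)}^2\le C\epsilon_n^2,\qquad\mathbb E|\hat x|^2\le\operatorname{tr}A\le CD_n. \tag{B.4}
$$
This step does not use (B.3). It applies equally to the projection onto any closed convex subset of $K_n$ that contains zero.

**Step 3: resample the shrunken directions.** Fix $\tau\in(0,1)$. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $1-\tau$. With $\tilde\xi$ an independent copy of $\xi$, set
$$
\xi'=\Pi\xi+(I-\Pi)\tilde\xi,\qquad F=\Delta(\xi)-\Delta(\xi')\in2c_2B_n\mathcal F.
$$

By (B.3), there are sets $E_n$ with $\mu(E_n)\to1$ and $\sup_{E_n}d_n\to0$. Apply Theorem 3.1 along any sequence $w_n\in E_n$. By (3.2),
$$
\Delta(\xi)(w_n)=\sigma_n\big(\langle u_n,\xi\rangle+o_P(1)\big),
$$
and the same holds with $\xi'$, which is also standard Gaussian. By (3.3),
$$
\tau|(I-\Pi)u_n|^2\le1-u_n'Au_n\to0.
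$$
So $F(w_n)=o_P(\sigma_n)$. Since the sequence was arbitrary, for each $\eta>0$,
$$
\sup_{w\in E_n}\mathbb P\big(|F(w)|>\eta|\Delta(\xi)(w)|\big)\to0.
$$
It follows from (B.2) and (B.4) that
$$
\mathbb E\int(|F|\wedge\epsilon_n)\,d\mu\le o(\epsilon_n)+\eta\,\mathbb E\|\Delta\|_{L^1(\mu)}\le o(\epsilon_n)+C\eta\epsilon_n.
$$
The left side is thus $o(\epsilon_n)$, and by (B.2) we may replace $\mu$ with $\mu_n$. For every $M\ge1$ we have $|F|\le M(|F|\wedge\epsilon_n)+F^2/(M\epsilon_n)$. Combining this with (B.4),
$$
\mathbb E\|F\|_{L^1(\mu_n)}=o(\epsilon_n),\qquad\mathbb E\|F\|^2_{L^2(\mu_n)}\le C\epsilon_n^2. \tag{B.5}
$$

**Step 4: the shadow price vanishes.** Since $\mathbb E[\xi\mid\xi']=\Pi\xi'$, we have $\mathbb E\langle\xi,\hat x(\xi')\rangle=\operatorname{tr}(A\Pi)$. Lemma B.1 and (B.5) therefore give
$$
\operatorname{tr}\big(A(I-\Pi)\big)=\mathbb E\langle\xi,TF\rangle+O(1)=o(D_n).
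$$
The first Hermite component of $\hat x$ is $A\xi$, so $\mathbb E|\hat x|^2\ge\operatorname{tr}A^2$. Hence
$$
0\le\mathbb E\langle r,\hat x\rangle=\operatorname{tr}A-\mathbb E|\hat x|^2\le\operatorname{tr}\big(A(I-A)\big)\le\tau\operatorname{tr}A+o(D_n).
$$
As $\tau$ is arbitrary, $\mathbb E\langle r,\hat x\rangle=o(D_n)$.

For $x\in K_n$, (A.1) gives $\langle\xi,x\rangle\le\langle r,\hat x\rangle+|\hat x||x|$. So for each fixed $a>0$,
$$
\mathbb E\sup\big\{\langle\xi,x\rangle:\ x\in K_n,\ |x|\le a\sqrt{D_n}\big\}\le(Ca+o(1))D_n. \tag{B.6}
$$

**Step 5: contradiction.** Fix $\eta>0$. The constants in this step do not depend on $\eta$. By Lemma B.2 and (4.1), the class $\frac12c_1B_n\mathcal F$ contains at least $\exp(c\eta^{-\alpha}D_n)$ functions that are $\eta\epsilon_n$-separated in $L^1(\mu)$. By (B.2) and Assumption 4.3, their images under $T$ are $c\eta\sqrt{D_n}$-separated for large $n$.

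By the upper entropy bound, for a large constant $C_1$, some ball of radius $C_1\eta\sqrt{D_n}$ contains at least $\exp(c\eta^{-\alpha}D_n/2)$ of these images. Subtract one of them from the rest. The differences lie in $T(c_1B_n\mathcal F)\subset K_n$ and have norm at most $2C_1\eta\sqrt{D_n}$. Sudakov's inequality and (B.6) give
$$
c\eta^{1-\alpha/2}\le C\eta+o(1).
$$
This is false for small $\eta$, since $\alpha>0$. Part (i) follows.

**Step 6: the symmetric case.** Here $R_n(w)$ is an odd function of $\xi$. Apply Lemma A.1 given the path, with
$$
\theta_n(w)=1-\mathbb E[S_n(w)\mid\mathcal W_n]\ge0.
$$
It shows that $R_n(w)$ is within $3\theta_n(w)^{1/2}$ of a standard normal variable in $L^2$. Hence $d_n(w)\le C\theta_n(w)^{1/3}$. By Jensen's inequality,
$$
\int\theta_n\,d\mu\ge c\Big(\int d_n\,d\mu\Big)^3.
$$
Part (i) now gives the first claim of (ii). Finally, if $S_n(w)\to^d\chi^2_1$ for all $w\in E$, Fatou's lemma gives $\liminf\int\mathbb ES_n(w)\,\mu(dw)\ge\mu(E)$. ∎

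### B.3 Proof of Proposition 4.1

Let $p=\lfloor\frac12\log n\rfloor$, $q=\lfloor p^{1/3}\rfloor$ and $m=p+q$. The terms with $j>m$ sum to $o(n^{-1/2})$ in sup norm, uniformly on $\mathcal H_n$. Let $\Psi=(n^{-1/2}\psi_j(W_t))_{t\le n,\,j\le m}$ and $\zeta=\Psi'\xi$. By mixing, $\|\Psi'\Psi-I\|=O_P(m/\sqrt n)$.

Put $x=(\sqrt n\hat\theta_j)_{j\le m}$, and let $\operatorname{clip}$ denote projection onto the box $\{|x_j|\le\sqrt ne^{-j}\}$. The first-order condition is
$$
x=\operatorname{clip}\big(\zeta+(I-\Psi'\Psi)x+o_P(1)\big).
$$
Hence $|x|=O_P(\sqrt m)$ and $|x-\operatorname{clip}(\zeta)|=o_P(1)$. Since $|\zeta|=o_P(e^q)$, with probability tending to one only the last $2q$ coordinates of $\zeta$ can be clipped. Also $\sum_{j\le m}\psi_j(w)^2=m+O(1)$. Therefore
$$
\sqrt n\,\hat h(w)=\sum_{j\le m}\zeta_j\psi_j(w)+O_P(q)+o_P(\sqrt m)=\sqrt m\,(Z_n+o_P(1)),
$$
with $Z_n\sim N(0,1)$. This is the first claim.

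Let $\hat h^R$ be the restricted estimator. By (A.1), $S_n\ge|T(\hat h-\hat h^R)|^2$. By Cauchy–Schwarz,
$$
\sqrt n\,|\hat h(w)|=\sqrt n\,|(\hat h-\hat h^R)(w)|\le(1+o_P(1))\sqrt m\,\big(\sqrt{S_n}+o(1)\big).
$$
So $S_n\ge Z_n^2-o_P(1)$. By symmetry and Lemma A.1, $\mathbb ES_n\le1$. Together these imply $\mathbb E|S_n-Z_n^2|\to0$. ∎

## Appendix C: Proof of Proposition 5.1

We bound the number of terms by the degrees of freedom of the projection, in the manner of Meyer and Woodroofe (2000). Condition on a path in the high-probability sets chosen in Step 1 of Section B.2. The set $\mathcal K_n$ is the convex hull of the compact set
$$
\mathcal A=\operatorname{cl}\big\{\big(T(\pm B_ng-h_0),\ \pm B_ng(w)-h_0(w)\big):g\in\mathcal G\big\}.
$$

Let $\mathcal E$ be the face of $\mathcal K_n$ that contains $(x^R(\xi),0)$ in its relative interior. The space $V=\{v:(v,0)\in\operatorname{span}(\mathcal E-\mathcal E)\}$ has dimension at least $\dim\mathcal E-1$. For small $v\in V$, both points $x^R\pm v$ are feasible for the restricted problem. So $\xi-x^R\perp V$, and $x^R(\xi+v)=x^R(\xi)+v$. Hence $\dim V\le\operatorname{tr}\nabla x^R(\xi)$ almost surely.

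By Carathéodory's theorem, $(x^R,0)$ is a convex combination of at most $\operatorname{tr}\nabla x^R+2$ points of $\mathcal A$. It is therefore a limit of images of functions with that many terms. One further term, with vanishing weight, makes the constraint $h(w)=h_0(w)$ exact. Such a term exists because $|h_0(w)|\le\frac12B_n\sup_{g\in\mathcal G}|g(w)|$; if the supremum is zero, the constraint is void.

By Step 2 of Section B.2,
$$
\mathbb E\operatorname{tr}\nabla x^R=\mathbb E\langle\xi,x^R\rangle\le CD_n
$$
uniformly in $w$. By Markov's inequality, the restricted infima agree with conditional probability at least $1-CD_n/J_n$. The same argument, with the face of $K_n$ whose relative interior contains $\hat x$, treats the unrestricted infima. The signs of the roots then agree by Section 2.2. ∎
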